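\documentclass[12pt]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}

\title[A short proof of capture on a compact convex set]{A short proof of
capture by many pursuers with coordinate-wise integral constraints on a
compact convex set in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Several pursuers and one evader perform simple motions in a compact convex
subset of the plane, each with a separate energy bound for each coordinate.
The pursuers observe the evader and may remember its past motion. A theorem
of Alias, Ibragimov, Ferrara, Salimi and Monsi says that they capture it in
finite time if their total energy exceeds the evader's in one coordinate.
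We give a short proof: rescale the other coordinate, project a slow sweep
onto the set, and apply Minkowski's inequality once. We also determine the
unbounded closed convex sets for which the theorem remains true.
\end{abstract}

\maketitle

\section{Introduction}

Pursuit problems have been central to the theory of differential games since
the work of Isaacs \cite{isa}. Under integral constraints a player has a
limited supply of energy instead of a limited speed, and one asks how much
energy the pursuers need in order to win.

Ibragimov and Satimov \cite{IS} consider many pursuers and many evaders in a
closed convex subset of $\R^n$, with one integral constraint per player.
They prove that the pursuers win if their total energy is the larger one.
Their pursuers act one at a time, and stay in the set by following the
projections of fictitious pursuers that are free to leave it. Fictitious
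pursuers are also used, under geometric constraints, in \cite{AJI}.

Alias, Ibragimov, Ferrara, Salimi and Monsi \cite{AIFSM} bound the energy of
each coordinate separately, on a convex set $N$ in the plane. According to
their Theorem 3.1, an advantage in a single coordinate is enough. Their
proof takes $N$ to be compact and lays the first axis along a diameter of
$N$. It brings the pursuers to that diameter and divides the evader's energy
into shares. Each pursuer in turn then lines up with the evader, copies its
horizontal velocity and approaches it vertically, with a separate rule on
the boundary of $N$. Rotations do not preserve coordinate-wise constraints,
so this choice of axis restricts the position of $N$. For later work on the
problem see \cite{FIS,FIAS}; we have not examined the proofs in these two
papers, and our comparisons refer to \cite{AIFSM}.

Here we prove the theorem for every compact convex set, in any position. As
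in the construction of \cite{AIFSM}, the pursuers may use a clock and past
observations. We take the turns and the projection from \cite{IS}, and the
copying of one coordinate from \cite{AIFSM}. Projection seems at first
unsuited to this game, because it transfers energy to the coordinate in
which the pursuers may have almost none. Our observation is that a change of
unit in that coordinate removes the obstacle. One formula then gives the
path of each pursuer, and one inequality finishes the proof. No diameter,
preliminary positioning, shares or boundary rule are needed.

The statement in \cite{AIFSM} asks only that $N$ be closed and convex, and
in that generality it is false. Proposition \ref{unb} shows that it holds
for all choices of resources exactly when every ray in $N$ is parallel to
the axis in which the pursuers have the advantage.

\section{Statement of the problem}

Let $N\subset\R^2$ be nonempty, closed and convex. The pursuers
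$x_1,\dots,x_m$ and the evader $y$ obey
\begin{equation}\label{dyn}
\dot x_i=u_i,\quad x_i(0)=x_{i0}\in N,\qquad
\dot y=v,\quad y(0)=y_0\in N.
\end{equation}
Positive numbers $\rho_{ij}$ and $\sigma_j$ are fixed for $i=1,\dots,m$ and
$j=1,2$.

\begin{definition}
An \emph{admissible control of the pursuer} $x_i$ is a measurable function
$u_i=(u_{i1},u_{i2})$ on $[0,\infty)$ that keeps $x_i$ in $N$ and satisfies
\begin{equation}\label{cu}
\int_0^\infty u_{ij}^2\,dt\le\rho_{ij}^2,\qquad j=1,2.
\end{equation}
\end{definition}

\begin{definition}
An \emph{admissible control of the evader} is a measurable function
$v=(v_1,v_2)$ on $[0,\infty)$ that keeps $y$ in $N$ and satisfies
\begin{equation}\label{cv}
\int_0^\infty v_j^2\,dt\le\sigma_j^2,\qquad j=1,2.
\end{equation}
\end{definition}

\begin{definition}\label{str}
A \emph{strategy} of the pursuer $x_i$ assigns an admissible $u_i$ to every
admissible $v$ in such a way that, for each $t$, the restriction of $v$ to
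$[0,t]$ determines that of $u_i$. Controls that agree almost everywhere are
identified.
\end{definition}

\begin{definition}
\emph{Pursuit can be completed by time} $T$ from a given initial position if
the pursuers have strategies under which every admissible $v$ leads to
$x_i(t)=y(t)$ for some $i$ and some $t\in[0,T]$.
\end{definition}

In \cite{AIFSM} a strategy is written as a function $U_i(x_i,y,v)$ of
current values. The strategies constructed there, however, also use the time
and positions recorded earlier (see Section 4 of that paper), and tacitly
require a pursuer to stop when its energy runs out. Definition \ref{str}
makes this use of memory explicit. Neither that construction nor ours gives
a memoryless feedback.

\begin{problem}
Show that an energy advantage in one coordinate lets the pursuers complete
pursuit when $N$ is compact.
\end{problem}

We need one standard fact. The map $P$ that sends a point of $\R^2$ to the
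nearest point of $N$ fixes every point of $N$ and satisfies
$|P(z)-P(z')|\le|z-z'|$. Hence, if $z(t)$ is absolutely continuous, then so
is $w(t)=P(z(t))$, and $|\dot w|\le|\dot z|$ almost everywhere.

\section{Main result}

\begin{theorem}\label{main}
Let $N\subset\R^2$ be nonempty, compact and convex, and suppose that
\begin{equation}\label{adv}
\rho_{1j}^2+\dots+\rho_{mj}^2>\sigma_j^2
\end{equation}
for some $j\in\{1,2\}$. Then there is a finite $T$ such that, in the game
\eqref{dyn}--\eqref{cv}, pursuit can be completed by time $T$ from every
initial position.
\end{theorem}

\begin{proof}
By symmetry let $j=1$. Multiplying the second coordinate by a constant $K>0$
gives an equivalent game on a compact convex set, in which $\rho_{i2}$ and
$\sigma_2$ are multiplied by $K$ and \eqref{adv} is unchanged. So we may
assume that $\rho_{i2}\ge\rho_{i1}$ for all $i$. Both constraints \eqref{cu}
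then follow from the single constraint
\begin{equation}\label{one}
\int_0^\infty|u_i|^2\,dt\le\rho_{i1}^2 .
\end{equation}
After a translation, $N\subset[0,d]^2$ for some $d>0$. By \eqref{adv} we can
choose $T$ so large that $(\sigma_1+3md/\sqrt T)^2<\sum_i\rho_{i1}^2$. Put
$\theta_i=(i-1)T/m$.

During $[\theta_i,\theta_{i+1}]$ let $\gamma_i(t)$ run at constant speed
along the broken line with successive vertices
\[
x_{i0},\qquad (y_1(\theta_i),\,0),\qquad (y_1(\theta_i),\,d).
\]
Its length is at most $3d$, so $|\dot\gamma_i|\le 3md/T$. On the same
interval set
\begin{equation}\label{path}
z_i(t)=\gamma_i(t)+\bigl(y_1(t)-y_1(\theta_i),\,0\bigr),\qquad
w_i(t)=P(z_i(t)).
\end{equation}
The path $w_i$ starts at $x_{i0}$ and lies in $N$. It also meets the evader.
Indeed, while $\gamma_i$ runs along its last segment, the first coordinate
of $z_i(t)$ is $y_1(t)$ and the second rises from $0$ to $d$. Since $y_2$ is
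continuous with values in $[0,d]$, at some moment $z_i(t)=y(t)\in N$, and
then $w_i(t)=y(t)$.

The pursuer $x_i$ waits until $\theta_i$ and then follows $w_i$. It stops
for good at $\theta_{i+1}$, or as soon as
$\int_{\theta_i}^t|\dot w_i|^2\,ds$ reaches $\rho_{i1}^2$ if that happens
earlier. It stays in $N$, satisfies \eqref{one}, and uses only the evader's
motion up to the current time, so this is a strategy.

By \eqref{path}, $|\dot w_i|\le|\dot z_i|\le|v_1|+3md/T$ almost everywhere.
Minkowski's inequality gives
\begin{equation}\label{sum}
\begin{split}
\sum_{i=1}^m\int_{\theta_i}^{\theta_{i+1}}|\dot w_i|^2\,dt
&\le\int_0^T\Bigl(|v_1|+\frac{3md}{T}\Bigr)^2dt\\
&\le\Bigl(\sigma_1+\frac{3md}{\sqrt T}\Bigr)^2<\sum_{i=1}^m\rho_{i1}^2 .
\end{split}
\end{equation}
Hence $\int_{\theta_i}^{\theta_{i+1}}|\dot w_i|^2\,dt<\rho_{i1}^2$ for some
$i$. That pursuer follows $w_i$ to the end, and so meets the evader.
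\end{proof}

\section{Discussion and conclusion}

The proof of Theorem \ref{main} does not depend on this section. Here we
record the information and the time that the pursuers need, and then treat
unbounded sets. Throughout, $j=1$.

Since $P$ is Lipschitz, at every $t$ where $z_i$ and $w_i$ are both
differentiable we have
\[
\dot w_i(t)=\lim_{n\to\infty}
n\bigl[P\bigl(z_i(t)+\dot z_i(t)/n\bigr)-P(z_i(t))\bigr].
\]
Thus, until it stops, the pursuer $x_i$ uses a control that is a Borel
function of $t$, $y_1(\theta_i)$, $y_1(t)$ and $v_1(t)$. The strategies of
\cite{AIFSM} use all of these data too. Our pursuers never consult $y_2$ or
$v_2$, and the value of $\sigma_2$ plays no role.

The time is explicit. Let $N$ lie in a rectangle with horizontal side $d_1$
and vertical side $d_2$. We can take $K=\max_i\rho_{i1}/\rho_{i2}$ and
$d=\max\{d_1,Kd_2\}$, and then any
\[
T>\Bigl(\frac{3md}{\rho_1-\sigma_1}\Bigr)^2,\qquad\text{where }
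\rho_1=\Bigl(\sum_{i=1}^m\rho_{i1}^2\Bigr)^{1/2}.
\]

\begin{example}
Consider the parallelogram
\[
N=\{(\xi,\eta):0\le\xi\le3,\ \xi\le\eta\le\xi+1\}.
\]
Its horizontal chords have length at most $1$, so a pursuer that copies the
evader's first coordinate can be forced to move vertically as well. Take
$m=2$, $\rho_{11}=3$, $\rho_{21}=\sigma_1=4$, $\rho_{12}=\rho_{22}=1$, and
any $\sigma_2$. Then $K=4$, $d=16$ and $\rho_1=5$, so pursuit can be
completed by any time $T>96^2$.
\end{example}

The same sweep works on every closed convex set for which \eqref{adv} alone
is sufficient. In part (b) below the evader answers the pursuers' controls
after a delay, a device known from evasion games with integral constraints;
compare \cite{ISA,ISal}.

\begin{proposition}\label{unb}
Let $N\subset\R^2$ be nonempty, closed and convex.
\begin{itemize}
\item[(a)] If every ray contained in $N$ is horizontal and \eqref{adv} holds
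for $j=1$, then from every initial position pursuit can be completed by a
finite time, which may depend on that position.
\item[(b)] If $N$ contains a ray that is not horizontal, then for any
$\rho_{i1}$, $\sigma_1$, $\sigma_2$ and all sufficiently small $\rho_{i2}$
there is an initial position from which pursuit cannot be completed.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Rescale as before; this preserves the hypothesis on rays. For each
$\kappa>0$ the set $\{(\xi,\eta)\in N:|\eta|\ge\kappa|\xi|\}$ is bounded.
Otherwise it contains points $q_n$ with $|q_n|\to\infty$ and
$q_n/|q_n|\to e$, where $e_2\ne0$. For every $s\ge0$ we would then have
\[
y_0+se=\lim_{n\to\infty}\Bigl(y_0+\frac{s}{|q_n|}(q_n-y_0)\Bigr)\in N,
\]
contrary to the hypothesis. Hence $|\eta|\le\kappa|\xi|+C_\kappa$ on $N$ for
some constant $C_\kappa$. As $\kappa$ is arbitrary, the nondecreasing
function
\[
c(t)=\sup\bigl\{|\eta|:(\xi,\eta)\in N,\
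|\xi|\le|y_0|+\sigma_1\sqrt t\,\bigr\}
\]
is finite and is $o(\sqrt t)$ as $t\to\infty$. The Cauchy--Schwarz
inequality gives $|y_1(t)|\le|y_0|+\sigma_1\sqrt t$, and therefore
$|y_2(t)|\le c(t)$.

Use the strategies of Theorem \ref{main}, replacing the heights $0$ and $d$
in the $i$-th broken line by $-c(\theta_{i+1})$ and $c(\theta_{i+1})$. Each
$w_i$ still meets the evader, and the broken line has length at most
\[
L_i=|x_{i0}|+|y_0|+\sigma_1\sqrt{\theta_i}+3c(\theta_{i+1}).
\]
Fix $0<\varepsilon<\rho_1-\sigma_1$. Since $c(t)=o(\sqrt t)$, we can choose
$0=\theta_1<\dots<\theta_{m+1}=T$ one after another so that
$L_i^2/(\theta_{i+1}-\theta_i)\le\varepsilon^2/m$. Then
$\sum_i\int_{\theta_i}^{\theta_{i+1}}|\dot\gamma_i|^2\,dt\le\varepsilon^2$.
By Minkowski's inequality the first sum in \eqref{sum} is at most
$(\sigma_1+\varepsilon)^2<\rho_1^2$, and we conclude as before.

(b) After a reflection of the second coordinate, if necessary, the ray is
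$\{q+s(k,1):s\ge0\}$. Suppose that $r=(\sum_i\rho_{i2}^2)^{1/2}$ is so small
that $|k|r\le\sigma_1$ and $r\le\sigma_2$. Place all pursuers at $q$ and the
evader at $q+2r(k,1)$. Given any strategies of the pursuers, let
\[
v(t)=f(t-1)\,(k,1),\qquad
f(t)=\Bigl(\sum_{i=1}^m u_{i2}(t)^2\Bigr)^{1/2}\quad(t\ge0),
\]
with $f(t)=0$ for $t<0$. This defines $v$ inductively: its restriction to
$[0,n]$, extended by zero, determines the $u_i$ on $[0,n]$, and these
determine $v$ on $[n,n+1]$. The truncated controls and $v$ itself are
admissible, because the evader moves forward along the ray and
$\int_0^n f^2\,dt\le r^2$ at every step. For all $i$ and all $t\ge0$, the
Cauchy--Schwarz inequality gives
\[
y_2(t)-x_{i2}(t)\ge 2r-\int_{t-1}^t f(s)\,ds\ge r>0.
\]
So the evader is never caught.
\end{proof}

\end{document}
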